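\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C_{\geq 0}}
\newcommand{\iu}{\mathrm i}
\newcommand{\du}{\mathrm d}
\newcommand{\eu}{\mathrm e}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}

\begin{document}
\title{Sharp growth exponents for the gain and the spectrum of incommensurate fractional differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the quantitative limits of the stability theory for linear Caputo systems with several orders. Diethelm, Hashemishahraki, Thai and Tuan characterized stability through rational approximations of the orders and a stability radius, and showed that a stable system has a bounded response to bounded forcing. We ask how large this response can be. Let the orders be taken from a fixed finite set $\Lambda\subset(0,1]$ whose span over $\mathbb Q$ has dimension $r$. We first prove that a stable system of $n$ equations amplifies bounded forcing by at most $O(n^r)$ times the reciprocal of its stability radius. Our main contribution is a construction showing that the exponent $r$ is optimal for every such $\Lambda$, without any Diophantine assumption. The same construction gives systems whose fractional spectrum contains $n^{r-o(1)}$ positive points, and this exponent is optimal too. If the number of different orders may grow with $n$, both quantities can reach $n^{c\log n}$. All lower bounds concern the worst case over real matrices with entries of unrestricted size.
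\end{abstract}

\section{Introduction}

The purpose of this work is to find out how much the fractional spectrum and pseudospectrum can tell us about the solutions of an incommensurate system
\begin{equation}\label{eq:sys}
{}^C D^{\hat\alpha}_{0^+}x(t)=Ax(t)+f(t),\quad t>0,\qquad x(0)=x^0\in\R^n .
\end{equation}
Stability is governed by the zeros of $\det(\diag(z^{\alpha_1},\dots,z^{\alpha_n})-A)$, see \cite{Deng}. For rational orders, Diethelm, Hashemishahraki, Thai and Tuan \cite{DHTT} obtain these zeros from the eigenvalues of a companion matrix. Using the fractional pseudospectra of \cite{SKC}, they introduce a stability radius and prove that arbitrary orders can be replaced by sufficiently close rational ones. They also prove that the solutions of a stable system are bounded whenever $f$ is bounded \cite[Theorem 5.3]{DHTT}.

These results leave two quantities undetermined. The first is the constant in the boundedness theorem, which we call the gain. For ordinary differential equations it is at most $2n$ divided by the stability radius; see \cite[Chapter 4]{ZDG} and, for discrete time, \cite{BD}. For fractional equations with a single order, resolvent estimates of the related transient growth are studied in \cite{KMU}. We know of no published bound for the gain of an incommensurate system in terms of its stability radius. The second quantity is the number of zeros. Finiteness statements can be found in \cite[Lemma 3.2]{BK} and in \cite[Remark 2]{DH}, where it is pointed out that the actual number is unclear.

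We determine the worst-case growth exponent of both quantities for every finite set $\Lambda\subset(0,1]$ of admissible orders. Let $d=|\Lambda|$, and let $N_\Lambda(n)$ be the number of different sums of at most $n$ elements of $\Lambda$, with repetitions allowed. Consider systems of dimension at most $n$, where $n\geq2$. We show that the supremum of the product of gain and stability radius, and also the maximal number of zeros, lie between
\[
\eu^{-C_d\sqrt{\log n}}\,N_\Lambda(n)\qquad\text{and}\qquad C_d\,N_\Lambda(n),
\]
where $C_d$ depends only on $d$. For fixed $\Lambda$, both are therefore $n^{r+o(1)}$, where $r$ is the dimension of the span of $\Lambda$ over $\mathbb Q$. For $r\leq2$ we obtain the exact order $n^r$. Thus rational approximation preserves stability, but the linear dependence on $n$ that holds for any fixed rational orders is lost as soon as two orders have an irrational ratio.

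The upper bounds combine classical tools. The bound on the number of zeros is immediate from a theorem in \cite{PS}. For the gain we use Hardy's inequality, which was applied to fractional systems in \cite{BP}, and the integral-geometric length estimate familiar from the Kreiss matrix theorem \cite{WT}.

The main work lies in the lower bounds. The matrix $A$ has only $n^2$ entries, so for $r\geq3$ one cannot prescribe $n^r$ coefficients of the characteristic function. We use instead the recursion by which Carstensen \cite{Car} and Mulmuley and Shah \cite{MS} obtained graphs with many parametric shortest paths; see also \cite{GR}, and \cite{HY} for the connection with Newton polygons. The constructions in \cite{MS,GR} choose their own edge weights, with $O(\log^3n)$ bits for $n^{\Omega(\log n)}$ optimal paths. We need a version whose slopes are short integer combinations of the \emph{given} orders, and which produces nearly as many optimal paths as there are available slopes. We must also turn the graph into a system that is \emph{stable} and whose resolvent is under control in the whole right half-plane. These two steps are the new ingredients.

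Section \ref{s2} collects the definitions and the known results that we need. Section \ref{s3} contains the upper bounds and Section \ref{s4} the construction. The main theorems are deduced in Section \ref{s5}, and Section \ref{s6} applies them to specific sets of orders.

\section{Preliminaries}\label{s2}

In \eqref{eq:sys}, $A\in M_n(\R)$, $\hat\alpha=(\alpha_1,\dots,\alpha_n)\in(0,1]^n$, and the Caputo derivative of order $\alpha_i$ acts on the $i$-th component. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. We put $\Cp=\{z:\Re z\geq0\}$. Real powers of complex numbers are principal values, with $\arg z\in(-\pi,\pi]$. We write
\[
z^{\hat\alpha}I=\diag(z^{\alpha_1},\dots,z^{\alpha_n}),\qquad Q(z)=\det(z^{\hat\alpha}I-A),\qquad H(z)=(z^{\hat\alpha}I-A)^{-1}.
\]

\begin{definition}
The \emph{$\hat\alpha$-order spectrum} $\sigma_{\hat\alpha}(A)$ is the set of zeros of $Q$. The system $(\hat\alpha,A)$ is called \emph{stable} if $\sigma_{\hat\alpha}(A)\cap\Cp=\emptyset$. In this case its \emph{stability radius} is
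\[
\delta_{\hat\alpha}(A)=\inf\{\|E\|:E\in M_n(\mathbb C),\ \sigma_{\hat\alpha}(A+E)\cap\Cp\neq\emptyset\}=\Big(\sup_{z\in\Cp}\|H(z)\|\Big)^{-1}.
\]
Its \emph{gain} $\mathcal G_{\hat\alpha}(A)$ is the supremum of $\|x(t)\|$ over all $t>0$ and all solutions of \eqref{eq:sys} with $x^0=0$ and continuous $f$ satisfying $\sup_t\|f(t)\|\leq1$.
\end{definition}

The radius is the one denoted by $\delta^2_{\hat\alpha}(A)$ in \cite{DHTT}, where the superscript indicates the norm.

Let $k(t)=\diag(t^{\alpha_i-1}/\Gamma(\alpha_i))$. The series $G=k+k*Ak+k*Ak*Ak+\cdots$ converges in $L^1(\eu^{-\beta t}\du t)$ for large $\beta$, its Laplace transform is $H$, and the solution of \eqref{eq:sys} is $x=x^0+G*(Ax^0+f)$. By duality,
\begin{equation}\label{eq:gain}
\mathcal G_{\hat\alpha}(A)=\sup_{u\in\R^n,\ \|u\|=1}\int_0^\infty\|G(t)\tr u\|\,\du t .
\end{equation}

\begin{definition}
Let $\Lambda=\{\lambda_1,\dots,\lambda_d\}\subset(0,1]$. Its \emph{rational rank} $r$ is the dimension of its span over $\mathbb Q$. A \emph{$\Lambda$-system} is a system all of whose orders belong to $\Lambda$. Among the $\Lambda$-systems of dimension at most $n$, let
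\begin{itemize}
\item $K_\Lambda(n)$ be the supremum of $\delta_{\hat\alpha}(A)\,\mathcal G_{\hat\alpha}(A)$ over the stable systems,
\item $Z_\Lambda(n)$ be the maximal number of points of $\sigma_{\hat\alpha}(A)$,
\item $Z^+_\Lambda(n)$ be the maximal number of points of $\sigma_{\hat\alpha}(A)\cap(0,\infty)$.
\end{itemize}
Finally, put $\Sigma_\Lambda(n)=\{\sum_j k_j\lambda_j:k_j\in\mathbb N_0,\ \sum_jk_j\leq n\}$ and $N_\Lambda(n)=|\Sigma_\Lambda(n)|$.
\end{definition}

\begin{lemma}\label{lem:count}
For all integers $n,\ell\geq1$,
\[
n+1\leq N_\Lambda(n)\leq(n+1)^d\qquad\text{and}\qquad N_\Lambda(n)\leq(1+dn/\ell)^dN_\Lambda(\ell).
\]
For fixed $\Lambda$ we have $N_\Lambda(n)=\Theta(n^r)$.
\end{lemma}

\begin{proof}
The first two inequalities are clear. For the third, put $h=\lceil\ell/d\rceil$ and write $k_j=ha_j+b_j$ with $0\leq b_j<h$. Then $\sum_jb_j\leq\ell$ and $0\leq a_j\leq dn/\ell$, which gives the bound. Using only $r$ rationally independent elements of $\Lambda$, we find $N_\Lambda(n)\geq\binom{n+r}{r}$. Conversely, the additive group generated by $\Lambda$ is isomorphic to $\mathbb Z^r$, and the elements of $\Sigma_\Lambda(n)$ have coordinates of size $O(n)$.
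\end{proof}

\begin{proposition}\label{prop:classical}
The following statements hold.
\begin{itemize}
\item[(i)] A nontrivial real linear combination of $k$ distinct real powers of $\omega$ has at most $k-1$ zeros in $(0,\infty)$.
\item[(ii)] Let $s_1<\dots<s_k$ and $c_1,\dots,c_k\in\mathbb C\setminus\{0\}$. Then $\sum_jc_j\eu^{s_jw}$ has at most $k-1+(s_k-s_1)(b-a)/(2\pi)$ zeros in the strip $a\leq\Im w\leq b$.
\item[(iii)] The length of a $C^1$ curve $y(\omega)$ on the unit sphere of a Euclidean space is $\pi$ times the mean number of zeros of $\omega\mapsto\langle y(\omega),v\rangle$, where $v$ is uniformly distributed on that sphere.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Rolle's theorem by induction. For (ii), see \cite[Part Three, Problem 206.2]{PS}. Part (iii) is the spherical Crofton formula, see \cite[Section 2]{EK}.
\end{proof}

\section{The $\hat\alpha$-order spectrum and the gain: Upper bounds}\label{s3}

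We need Hardy's inequality for vector-valued functions. The usual proof gives a constant that does not depend on the dimension, and we recall it for this reason. The facts about Hardy spaces used here can be found in \cite{Duren}.

\begin{lemma}\label{lem:hardy}
Let $F$ be a $\mathbb C^n$-valued function whose components belong to the Hardy space $\mathcal H^1$ of the right half-plane. Then $F$ is the Laplace transform of a bounded function $\varphi$, and
\[
\int_0^\infty\frac{\|\varphi(t)\|}{t}\,\du t\leq\frac12\int_{\R}\|F(\iu\omega)\|\,\du\omega .
\]
\end{lemma}

\begin{proof}
We may assume $F\neq0$. Let $F_1$ be a scalar outer function with $|F_1|^2=\|F\|$ on the imaginary axis, and let $F_2=F/F_1$. Both functions belong to $\mathcal H^2$. By the Paley--Wiener theorem they are the Laplace transforms of functions $\varphi_1,\varphi_2$ whose squared $L^2$ norms equal $(2\pi)^{-1}\int_\R\|F(\iu\omega)\|\du\omega$. For $\varphi=\varphi_1*\varphi_2$, Hilbert's inequality yields
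\[
\int_0^\infty\frac{\|\varphi(t)\|}{t}\du t\leq\int_0^\infty\!\!\int_0^\infty\frac{|\varphi_1(s)|\,\|\varphi_2(t)\|}{s+t}\,\du s\,\du t\leq\pi\|\varphi_1\|_{L^2}\|\varphi_2\|_{L^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A\in M_n(\R)$ and $\hat\alpha\in(0,1]^n$. For $j=1,2$, put $\mathcal E_j=\{\langle\hat\alpha,\xi\rangle:\xi\in\{0,\dots,j\}^n\}$.
\begin{itemize}
\item[(i)] The set $\sigma_{\hat\alpha}(A)$ has at most $|\mathcal E_1|+n$ points.
\item[(ii)] If the system is stable, then $\delta_{\hat\alpha}(A)\,\mathcal G_{\hat\alpha}(A)\leq2\pi(|\mathcal E_2|-1)$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $Q$ and the entries of $QH$ are linear combinations of the powers $z^s$ with $s\in\mathcal E_1\subset[0,n]$, and the leading coefficient of $Q$ is $1$. Applying Proposition \ref{prop:classical}(ii) to the corresponding exponential sum in $w=\log z$ on the strip $|\Im w|\leq\pi$, and allowing for the point $z=0$, we obtain (i).

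For (ii), fix a real unit vector $u$ and abbreviate $\delta=\delta_{\hat\alpha}(A)$. The curve $y(\omega)=\delta H(\iu\omega)\tr u$, $\omega>0$, lies in the unit ball of $\mathbb C^n$, which we identify with $\R^{2n}$ equipped with its real scalar product. For $(v,c)\in\R^{2n}\times\R$, the function
\[
|Q(\iu\omega)|^2\big(\langle y(\omega),v\rangle+c\big)
\]
is a real linear combination of the powers $\omega^s$, $s\in\mathcal E_2$. It vanishes identically only for $(v,c)$ in a proper subspace. By parts (i) and (iii) of Proposition \ref{prop:classical}, the spherical curve $\tilde y=(y,1)/\sqrt{1+\|y\|^2}$ therefore has length at most $\pi(|\mathcal E_2|-1)$. Moreover,
\[
\|\tilde y'\|^2=\frac{(1+\|y\|^2)\|y'\|^2-\langle y,y'\rangle^2}{(1+\|y\|^2)^2}\geq\frac{\|y'\|^2}{4}.
\]
Hence $F(z)=-H'(z)\tr u$ satisfies
\begin{equation}\label{eq:length}
\frac12\int_\R\|F(\iu\omega)\|\du\omega=\frac1\delta\int_0^\infty\|y'(\omega)\|\du\omega\leq\frac{2\pi(|\mathcal E_2|-1)}{\delta}.
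\end{equation}

Let $\nu=\min_i\alpha_i$. We have $H'=-z^{-1}H\diag(\alpha_iz^{\alpha_i})H$. On $\Cp$, both $H$ and $H\cdot z^{\hat\alpha}I=I+HA$ are bounded, and $H=O(|z|^{-\nu})$ at infinity. Thus $\|F(z)\|\leq C\min\{|z|^{\nu-1},|z|^{-\nu-1}\}$, so $F\in\mathcal H^1$. For large $\Re z$, the function $F$ is the Laplace transform of $tG(t)\tr u$. Uniqueness of the Laplace transform, Lemma \ref{lem:hardy}, \eqref{eq:length} and \eqref{eq:gain} now give (ii).
\end{proof}

\begin{remark}
For a stable system, $G$ is thus integrable and has the Laplace transform $H$ on all of $\Cp$. We also obtain the following explicit form of \cite[Theorem 5.3(i)]{DHTT}:
\[
\sup_{t\geq0}\|x(t)-x^0\|\leq\frac{2\pi(|\mathcal E_2|-1)}{\delta_{\hat\alpha}(A)}\,\sup_{t\geq0}\|Ax^0+f(t)\| .
\]
The numerator equals $4\pi n$ when all orders coincide, and it is always less than $2\pi\cdot3^n$.
\end{remark}

\section{The $\hat\alpha$-order spectrum and the gain: Lower bounds}\label{s4}

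We want a stable system with a resolvent entry that is bounded in the right half-plane and oscillates many times on the positive axis. In Subsection \ref{ss:net} we produce the oscillations in a piecewise linear model. In Subsection \ref{ss:real} we transfer them to a differential system.

\subsection{Alternating networks with prescribed orders}\label{ss:net}

Let $\mathbb Z\Lambda$ be the additive group generated by $\Lambda$. For $s\in\mathbb Z\Lambda$, let $|s|_\Lambda$ be the least value of $\sum_j|k_j|$ over all representations $s=\sum_jk_j\lambda_j$ with $k_j\in\mathbb Z$.

\begin{definition}
A \emph{$\Lambda$-network} is a finite acyclic directed graph with two distinguished vertices, the source and the sink. Each edge $e$ has a \emph{slope} $s_e\in\mathbb Z\Lambda$, an \emph{offset} $\tau_e\in\R$ and a \emph{sign} $\chi_e\in\{-1,1\}$. The \emph{size} of the network is $\sum_e|s_e|_\Lambda$. For a path $\gamma$, put
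\[
s_\gamma=\sum_{e\in\gamma}s_e,\qquad\tau_\gamma=\sum_{e\in\gamma}\tau_e,\qquad\chi_\gamma=\prod_{e\in\gamma}\chi_e,
\]
and call $V_\gamma(w)=s_\gamma w+\tau_\gamma$ its \emph{value} at $w\in\R$. The network is \emph{$M$-alternating} if there are $w_1<\dots<w_M$ such that, for each $k$, exactly one source--sink path $\gamma_k$ has maximal value at $w_k$, and $\chi_{\gamma_k}=(-1)^{k-1}$.
\end{definition}

Edges of slope zero do not contribute to the size. For rational rank at most two, this observation is all that we need.

\begin{lemma}\label{lem:two}
If $r\leq2$, then for every $\ell\geq1$ there is an $(\ell+1)^r$-alternating $\Lambda$-network of size at most $2\ell$.
\end{lemma}

\begin{proof}
Let $r=2$, and let $\lambda,\lambda'\in\Lambda$ be rationally independent. Take a chain $x_0\to\dots\to x_\ell$ of edges with slope $\lambda$ and a chain $y_\ell\to\dots\to y_0$ of edges with slope $\lambda'$, all with offset $0$ and sign $1$. Join each $x_i$ to each $y_j$ by an edge with slope $0$ and offset $-(i\lambda+j\lambda')^2/2$. The paths from $x_0$ to $y_0$ have the values $sw-s^2/2$, where $s$ runs through the distinct numbers $i\lambda+j\lambda'$. The path with slope $s$ is the unique maximizer at $w=s$. It remains to let the signs of the joining edges alternate in the order of increasing $s$. For $r=1$, replace the second chain by the single vertex $y_0$.
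\end{proof}

For the general case, fix an integer $m\geq1$ and put
\[
W_i=2^{m+1-i}\quad(0\leq i\leq m),\qquad M_m=W_1\cdots W_m=2^{m(m+1)/2}.
\]
We shall build the slopes from positive numbers $q_1,\dots,q_m$ satisfying
\begin{equation}\label{eq:scales}
q_{i-1}\geq64W_iq_i\qquad(2\leq i\leq m).
\end{equation}
The next lemma finds such numbers by counting alone. This is why no Diophantine condition will appear.

\begin{lemma}\label{lem:scales}
If $N_\Lambda(\ell)\geq64^mM_m$, there are positive $q_1,\dots,q_m\in\mathbb Z\Lambda$ that satisfy \eqref{eq:scales} and $|q_i|_\Lambda\leq2\ell$.
\end{lemma}

\begin{proof}
Put $X_1=\Sigma_\Lambda(\ell)$. Given $X_{i-1}$, cut its convex hull into $64W_i$ intervals of equal length, and let $X_i$ be the part of $X_{i-1}$ in an interval containing the most points. Then $|X_m|\geq64W_1\geq2$. The diameter $q_i$ of $X_i$ is therefore positive. It is a difference of two elements of $\Sigma_\Lambda(\ell)$, and \eqref{eq:scales} holds by construction.
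\end{proof}

The following construction uses the three-copy recursion of \cite{Car,MS}. What matters for us is that the ratio required in \eqref{eq:scales} exceeds the number $W_i$ of choices at level $i$ only by an absolute constant factor.

\begin{proposition}\label{prop:net}
Let $q_1,\dots,q_m\in\mathbb Z\Lambda$ be positive numbers satisfying \eqref{eq:scales} and $|q_i|_\Lambda\leq2\ell$. Then there is an $M_m$-alternating $\Lambda$-network of size at most $16m\,12^m\ell$.
\end{proposition}

\begin{proof}
Put $I_i=\{0,\dots,W_i-1\}$, $\epsilon_m=1$ and $\epsilon_{i-1}=4W_i\epsilon_i$.

\emph{Step 1: The graphs.} For $0\leq i\leq m$ and $c\in\mathbb Z\Lambda$, we define a graph $\mathcal F_i(c)$ whose inputs and outputs are labelled by $I_i$. The graph $\mathcal F_0(c)$ consists of one edge from input $b$ to output $b$ for each $b\in I_0$, with slope $cb$ and offset $0$. For $i\geq1$, take disjoint copies of
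\[
\mathcal F_{i-1}(-q_i),\qquad\mathcal F_{i-1}(2q_i+c),\qquad\mathcal F_{i-1}(-q_i).
\]
For all $x,y\in I_{i-1}$, add two edges of slope $0$, which we call links:
\begin{itemize}
\item from output $x$ of the first copy to input $y$ of the second, with offset $-\frac{\epsilon_i}{2}\big(q_i(y-x)^2+c(y^2-x^2)\big)$;
\item from output $x$ of the second copy to input $y$ of the third, with offset $-\frac{\epsilon_i}{2}q_i(x-y)^2$.
\end{itemize}
The inputs of $\mathcal F_i(c)$ are the inputs of the first copy with labels in $I_i$. Its outputs are the outputs of the third copy with labels in $I_i$.

\emph{Step 2: The optimal paths.} Fix digits $j_i\in I_i$ for $1\leq i\leq m$, and put
\[
w=\sum_{i=1}^mj_i\epsilon_i,\qquad u_i=\sum_{l>i}j_l\epsilon_l .
\]
Then $u_0=w$, $u_m=0$ and $u_{i-1}=j_i\epsilon_i+u_i$. Downward induction gives
\begin{equation}\label{eq:res}
0\leq u_i\leq\epsilon_i/4\qquad(0\leq i\leq m).
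\end{equation}
All values in this step are taken at $w$. We prove the following claim by induction on $i$.

\begin{quote}
Assume that $i=0$ or $|c|\leq q_i/(8W_i)$. There is a number $v$ such that, for each $b\in I_i$, the graph $\mathcal F_i(c)$ contains a path from input $b$ to output $b$ with value $v+cbu_i$. We call this path \emph{regular}. For $i=0$, no other path leads from input $b$ to an output. For $i\geq1$, every other such path has value at most $v+cbu_i-q_i\epsilon_i/8$.
\end{quote}

The case $i=0$ is clear. Let $i\geq1$, and write $q,\epsilon,W$ for $q_i,\epsilon_i,W_i$. The parameters of the three copies have modulus at most $3q$. For $i\geq2$, condition \eqref{eq:scales} gives $q_{i-1}/(8W_{i-1})\geq4q$, so the induction hypothesis applies to the copies. Let $v_0$ be the sum of their three constants. Consider a path that enters the copies at the inputs $b\in I_i$, $a\in I_{i-1}$ and $b'\in I_{i-1}$, respectively.

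Suppose first that the path is regular inside all three copies. With $\phi(x)=xu_{i-1}-\epsilon x^2/2$, its value is
\begin{align}
&v_0+\big(-qb+(2q+c)a-qb'\big)u_{i-1}-\tfrac\epsilon2\big(q(a-b)^2+c(a^2-b^2)+q(a-b')^2\big)\nonumber\\
&\qquad=v_0+(q+c)\phi(a-b)+q\phi(a-b')+cb\big(u_{i-1}-\epsilon(a-b)\big).\label{eq:value}
\end{align}
The choice $a=b+j_i$, $b'=b$ is admissible because $W_{i-1}=2W$. We declare this path regular. Its value is $v+cbu_i$, where $v=v_0+(2q+c)\phi(j_i)$ does not depend on $b$.

For any other choice, write $a-b=j_i+\Delta$ and $a-b'=j_i+\Delta'$ with integers $(\Delta,\Delta')\neq(0,0)$. By \eqref{eq:res},
\[
\phi(j_i+\Delta)-\phi(j_i)=\Delta u_i-\epsilon\Delta^2/2\leq-\epsilon|\Delta|/4,
\]
and likewise for $\Delta'$. Since $|c|(b+\frac14)\leq|c|W\leq q/8$, the value \eqref{eq:value} falls short of the regular value by at least
\[
\Big(\frac{q+c}{4}-|c|b\Big)\epsilon|\Delta|+\frac q4\epsilon|\Delta'|\geq\frac{q\epsilon}{8}.
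\]

Suppose next that the path is not regular inside some copy. Then $i\geq2$, and that copy causes a loss of at least $q_{i-1}\epsilon_{i-1}/8\geq32q\epsilon W^2$. The two links contribute at most $2\epsilon|c|W^2\leq q\epsilon W^2$. Since $0\leq u_{i-1}\leq W\epsilon$, we also have
\[
\big(-qb+(2q+c)a-qb'\big)u_{i-1}\leq6q\epsilon W^2 .
\]
The value of the path is therefore at most $v_0-25q\epsilon W^2$. The regular value is at least $v_0-q\epsilon/32$, because $\phi(j_i)\geq0$ and $|cbu_i|\leq q\epsilon/32$. This proves the claim.

\emph{Step 3: Signs and size.} Take $\mathcal F_m(0)$, with input $0$ as the source and output $0$ as the sink. At the top level of the recursion, give the links that end at input $y$ of the second copy the sign $(-1)^y$. Give all other edges the sign $1$. By Step 2, the optimal path at $w$ is unique and has the sign $(-1)^{j_m}$. By \eqref{eq:res}, the $M_m$ points $w$ increase strictly in the lexicographic order of $(j_1,\dots,j_m)$. As $I_m=\{0,1\}$, the signs alternate.

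Nonzero slopes occur only in the $3^m$ copies of graphs $\mathcal F_0(c)$. Each level of the recursion increases $|c|_\Lambda$ by at most $4\ell$, so these copies have $|c|_\Lambda\leq4m\ell$. The size is thus at most $3^mW_0^2\cdot4m\ell=16m\,12^m\ell$.
\end{proof}

\subsection{From alternating networks to stable systems}\label{ss:real}

Let $\mathcal R_n$ be the set of functions on $\Cp$ of the form
\[
g(z)=g(\infty)+c\tr(z^{\hat\alpha}I-A)^{-1}b,
\]
where $(\hat\alpha,A)$ is a stable $\Lambda$-system of dimension at most $n$, and the vectors $b,c$ and the constant $g(\infty)$ are real. The set $\mathcal R_0$ consists of the real constants. We shall use the identity
\begin{equation}\label{eq:det}
\det(z^{\hat\alpha}I-A+\kappa bc\tr)=\det(z^{\hat\alpha}I-A)\big(1+\kappa c\tr(z^{\hat\alpha}I-A)^{-1}b\big)
\end{equation}
and the standard rules for interconnecting systems.

\begin{lemma}\label{lem:connect}
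The following statements hold.
\begin{itemize}
\item[(i)] Let each edge $e$ of a finite acyclic directed graph carry a function $g_e\in\mathcal R_{n_e}$. Then the sum of $\prod_{e\in\gamma}g_e$ over all paths $\gamma$ from a given source to a given sink belongs to $\mathcal R_{\sum n_e}$. In particular, dimensions add under multiplication.
\item[(ii)] If $g\in\mathcal R_n$, $g(\infty)=0$ and $1+g$ has no zero in $\Cp$, then $1/(1+g)\in\mathcal R_n$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), feed the external input into the source, add the outputs of the incoming edges at each vertex, and pass the sum to the outgoing edges. Order the edges topologically. The input of each edge is then a real linear combination of the external input and the states of earlier edges. The resulting matrix is block triangular with the given stable systems on its diagonal, and the signal at the sink has the required transfer function.

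For (ii), the matrix $A-bc\tr$ gives a stable system by \eqref{eq:det}, and $1/(1+g(z))=1-c\tr(z^{\hat\alpha}I-A+bc\tr)^{-1}b$.
\end{proof}

A sum of powers of $z$ with positive coefficients can vanish in the right half-plane when its dominant exponents are far apart. In the next proof we rule this out by adding $O(L)$ terms of a single order, chosen so that they do not destroy the oscillations.

\begin{proposition}\label{prop:osc}
Suppose that there is an $M$-alternating $\Lambda$-network of size at most $L\in\mathbb N$. Then there are $h\in\mathcal R_{6L+4}$ with $h(\infty)=0$ and points $0<z_1<\dots<z_M$ such that
\[
\sup_{z\in\Cp}|h(z)|\leq4\qquad\text{and}\qquad(-1)^{k-1}h(z_k)\geq\frac14\quad(1\leq k\leq M).
\]
\end{proposition}

\begin{proof}
Put $\lambda=\max\Lambda$. Throughout the proof, $\gamma$ runs over the source--sink paths. All of them satisfy $|s_\gamma|\leq L\lambda$.

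\emph{Step 1: A concave majorant.} Since the maximizers are unique, there is an $\eta>0$ such that
$V_\gamma(w_k)+\eta(s_\gamma-s_{\gamma_k})^2\leq V_{\gamma_k}(w_k)$
for all $k$ and $\gamma$. Define
\[
\psi(s)=\min_{1\leq k\leq M}\big(V_{\gamma_k}(w_k)-sw_k-\eta(s-s_{\gamma_k})^2\big).
\]
Then $\tau_\gamma\leq\psi(s_\gamma)$ for every $\gamma$. The function $\psi(s)+\eta s^2$ is a minimum of affine functions and hence concave. For a parameter $T>0$, put
\[
P_+(z)=\sum_\gamma\eu^{T\tau_\gamma}z^{s_\gamma},\qquad
P_-(z)=\sum_\gamma\chi_\gamma\eu^{T\tau_\gamma}z^{s_\gamma},\qquad
R(z)=\sum_{j=-L-1}^{L+1}\eu^{T\psi(j\lambda)}z^{j\lambda}.
\]

\emph{Step 2: Absence of cancellation.} We show that, for all large $T$, both $E=R$ and $E=R+P_+$ satisfy
\begin{equation}\label{eq:nocancel}
|E(z)|\geq\tfrac13E(|z|)\qquad(z\in\Cp\setminus\{0\}).
\end{equation}
Write $|z|=\eu^{Tw}$. Each term of $E$ has the form $\eu^{T\tau}z^s$ with $\tau\leq\psi(s)$, and its modulus is $\eu^{T(\tau+sw)}$. Let $V$ be the largest of the numbers $\tau+sw$, and call a term large if $\tau+sw>V-\eta/36$.

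Assume that two large terms have exponents $s,s'$ with $s'-s>4/3$. Since $\lambda\leq1$, some multiple $j\lambda$ lies within $1/2$ of their midpoint. Then $j\lambda-s>1/6$ and $s'-j\lambda>1/6$. In particular, $j\lambda$ is an exponent of $R$. The concavity of $\psi(s)+\eta s^2$ gives
\[
\psi(j\lambda)+j\lambda w\geq\min\{\psi(s)+sw,\ \psi(s')+s'w\}+\eta(j\lambda-s)(s'-j\lambda)>V,
\]
a contradiction.

As $|\arg z|\leq\pi/2$, the arguments of the large terms therefore lie in an interval of length $2\pi/3$. The modulus of their sum is at least half the sum of their moduli. The moduli of the other terms add up to at most $J\eu^{-T\eta/36}E(|z|)$, where the number $J$ of terms does not depend on $T$ or $z$. Hence \eqref{eq:nocancel} holds as soon as $J\eu^{-T\eta/36}\leq1/9$.

\emph{Step 3: Oscillation.} Let $h_0=P_-/(R+P_+)$. By \eqref{eq:nocancel}, $|h_0|\leq3$ on $\Cp\setminus\{0\}$. Put $z_k=\eu^{Tw_k}$, divide $P_\pm(z_k)$ and $R(z_k)$ by $\exp(TV_{\gamma_k}(w_k))$, and let $T\to\infty$. The quotient for $P_+$ tends to $1$, and the quotient for $P_-$ tends to $(-1)^{k-1}$. By the definition of $\psi$, the quotient for $R$ is at most $\sum_j\exp(-T\eta(j\lambda-s_{\gamma_k})^2)$, whose limit is $0$ or $1$. We can thus fix $T$ so that \eqref{eq:nocancel} holds and $(-1)^{k-1}h_0(z_k)\geq1/3$ for all $k$.

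\emph{Step 4: Realization.} Write each $z^{s_e}$ as a product of $|s_e|_\Lambda$ factors $z^{\pm\alpha}$ with $\alpha\in\Lambda$. For $\theta>0$, replace
\[
z^\alpha\ \text{ by }\ \frac{z^\alpha}{1+\theta z^\alpha}=\frac1\theta-\frac{\theta^{-2}}{z^\alpha+\theta^{-1}}\qquad\text{and}\qquad z^{-\alpha}\ \text{ by }\ \frac1{z^\alpha+\theta}.
\]
Since $\Re z^\alpha\geq0$ on $\Cp$, the new factors belong to $\mathcal R_1$ and are no larger in modulus than the old ones. By Lemma \ref{lem:connect}(i), the functions $P_\pm$ turn into functions $P^\theta_\pm\in\mathcal R_L$. They satisfy $|P_\pm^\theta(z)|\leq P_+(|z|)$ and converge to $P_\pm$ locally uniformly on $\Cp\setminus\{0\}$ as $\theta\to0$.

Next, $1/R(z)=z^{(L+1)\lambda}/p(z^\lambda)$, where $p$ is a real polynomial of degree $2L+2$ with $p(0)>0$. By \eqref{eq:nocancel}, $p(z^\lambda)$ has no zero in $\Cp$. The companion realization, with all orders equal to $\lambda$, shows that $1/R\in\mathcal R_{2L+2}$. Consequently $g^\theta_\pm=P^\theta_\pm/R\in\mathcal R_{3L+2}$.

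The functions $g_\pm^\theta$ and $g_\pm=P_\pm/R$ are bounded in modulus by $3P_+(|z|)/R(|z|)$. This bound tends to $0$ as $z\to0$ and as $z\to\infty$, because $R$ contains the exponents $\pm(L+1)\lambda$. With $g_\pm(0)=0$, the convergence $g^\theta_\pm\to g_\pm$ is therefore uniform on $\Cp$. Moreover, \eqref{eq:nocancel} and $|R(z)|\leq R(|z|)$ give $|1+g_+|\geq1/3$. For small $\theta$, Lemma \ref{lem:connect} now shows that
\[
h_\theta=\frac{g_-^\theta}{1+g_+^\theta}\in\mathcal R_{6L+4},\qquad h_\theta(\infty)=0 .
\]
These functions converge uniformly to $g_-/(1+g_+)=h_0$. We take $h=h_\theta$ with $\theta$ sufficiently small.
\end{proof}

\begin{theorem}\label{thm:transfer}
If there is an $M$-alternating $\Lambda$-network of size at most $L\in\mathbb N$, then for all $n\geq6L+6$,
\[
Z_\Lambda^+(n)\geq M-1\qquad\text{and}\qquad K_\Lambda(n)\geq\frac{M-1}{13}.
\]
\end{theorem}

\begin{proof}
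Let $h(z)=c\tr(z^{\hat\alpha}I-A_0)^{-1}b$ be the function from Proposition \ref{prop:osc}. The numbers $1-5h(z_k)$ alternate in sign. By \eqref{eq:det}, the set $\sigma_{\hat\alpha}(A_0+5bc\tr)$ meets each interval $(z_k,z_{k+1})$. This proves the first inequality.

For the second, choose $a>0$ so large that $\tilde h(z)=a^2h(z)/(z^{\lambda_1}+a)^2$ satisfies $(-1)^{k-1}\tilde h(z_k)\geq1/5$ for all $k$. We still have $|\tilde h|\leq4$ on $\Cp$. For $\kappa\geq1$, consider the stable $\Lambda$-system with orders $\hat\beta=(\lambda_1,\hat\alpha,\lambda_1)$ and matrix
\[
A=\begin{pmatrix}-a&0&0\\ \kappa ab&A_0&0\\0&\kappa ac\tr&-a\end{pmatrix}.
\]
The lower left entry of its resolvent is $\kappa^2\tilde h$. All other entries are $O(\kappa)$, uniformly on $\Cp$. For large $\kappa$ we thus have
\begin{equation}\label{eq:radius}
1/\delta_{\hat\beta}(A)\leq5\kappa^2 .
\end{equation}
Let $g$ be the lower left entry of the kernel $G$. The functions $\eu^{-z_kt}-\eu^{-z_{k+1}t}$ are nonnegative and their sum is at most $1$. By \eqref{eq:gain},
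\begin{align*}
\mathcal G_{\hat\beta}(A)&\geq\sum_{k=1}^{M-1}\int_0^\infty|g(t)|\big(\eu^{-z_kt}-\eu^{-z_{k+1}t}\big)\du t\\
&\geq\kappa^2\sum_{k=1}^{M-1}|\tilde h(z_k)-\tilde h(z_{k+1})|\geq\frac25\kappa^2(M-1).
\end{align*}
Together with \eqref{eq:radius}, this gives $\delta_{\hat\beta}(A)\,\mathcal G_{\hat\beta}(A)\geq2(M-1)/25\geq(M-1)/13$.
\end{proof}

\begin{remark}\label{rem:model}
This system has no accurate commensurate model of small dimension, even if the order and the matrix of the model may be chosen freely. Indeed, suppose that a real rational function of some power $z^\beta$ differs from the resolvent entry $\kappa^2\tilde h$ by at most $1/(30\delta_{\hat\beta}(A))$ on the positive axis. By \eqref{eq:radius}, the error is at most $\kappa^2/6$. The function then alternates in sign at the points $z_k$, so its degree is at least $M-1$.
\end{remark}

\section{Asymptotic behaviour of the worst case in large dimensions}\label{s5}

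We now combine the two preceding sections. The constant in the first theorem does not depend on the values of the orders, so the theorem also covers rational orders whose denominators grow with $n$.

\begin{theorem}\label{thm:main}
For every $d\geq1$ there is a constant $C_d$ such that, for every set $\Lambda\subset(0,1]$ with $d$ elements and every $n\geq2$,
\begin{align*}
\eu^{-C_d\sqrt{\log n}}N_\Lambda(n)&\leq K_\Lambda(n)\leq C_dN_\Lambda(n),\\
\eu^{-C_d\sqrt{\log n}}N_\Lambda(n)&\leq Z^+_\Lambda(n)\leq Z_\Lambda(n)\leq2N_\Lambda(n).
\end{align*}
\end{theorem}

\begin{proof}
For a $\Lambda$-system of dimension at most $n$, we have $\mathcal E_j\subset\Sigma_\Lambda(jn)$. Theorem \ref{thm:upper} and Lemma \ref{lem:count} give $Z_\Lambda(n)\leq2N_\Lambda(n)$ and $K_\Lambda(n)\leq2\pi(1+2d)^dN_\Lambda(n)$.

For the lower bounds, put
\[
\mu=\Big\lceil\sqrt{2d\log_2(n+1)}\Big\rceil,\qquad\ell=\Big\lfloor\frac{n}{100\mu\,12^\mu}\Big\rfloor .
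\]
There is an $n_0$, depending only on $d$, such that $\ell\geq127$ for $n\geq n_0$. For these $n$ we have $N_\Lambda(\ell)\geq128=64M_1$. Let $m\geq1$ be the largest integer with $64^mM_m\leq N_\Lambda(\ell)$. From $2^{m^2/2}\leq M_m\leq(n+1)^d$ we see that $m\leq\mu$.

Lemma \ref{lem:scales} and Proposition \ref{prop:net} provide an $M_m$-alternating network of size at most $L=16m\,12^m\ell$, and $6L+6\leq n$. By Theorem \ref{thm:transfer}, both $K_\Lambda(n)$ and $Z^+_\Lambda(n)$ are at least $M_m/26$. The maximality of $m$ gives $N_\Lambda(\ell)<128^{m+1}M_m$. Since $n/\ell\leq200\mu\,12^\mu$, Lemma \ref{lem:count} yields
\[
M_m\geq128^{-\mu-1}\big(1+200d\mu\,12^\mu\big)^{-d}N_\Lambda(n).
\]
As $\mu=O(\sqrt{d\log n})$, the lower bounds follow for $n\geq n_0$.

For $2\leq n<n_0$, the scalar systems with $A=-1$ and $A=1$ show that $K_\Lambda(n)\geq1$ and $Z^+_\Lambda(n)\geq1$. Here $N_\Lambda(n)\leq n_0^d$, so it suffices to enlarge $C_d$.
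\end{proof}

\begin{theorem}\label{thm:rank}
Let $\Lambda\subset(0,1]$ be a fixed finite set of rational rank $r\geq1$. As $n\to\infty$, each of $K_\Lambda(n)$, $Z_\Lambda(n)$ and $Z^+_\Lambda(n)$ is $O(n^r)$ and is at least $n^r\eu^{-O(\sqrt{\log n})}$. If $r\leq2$, all three are $\Theta(n^r)$. The implied constants depend on $\Lambda$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main} and Lemma \ref{lem:count}. For the second, apply Theorem \ref{thm:transfer} to the network of Lemma \ref{lem:two} with $\ell=\lfloor(n-6)/12\rfloor$.
\end{proof}

Without a bound on the number of different orders, no polynomial estimate holds, however close the orders are to each other.

\begin{theorem}\label{thm:super}
There are absolute constants $c>0$ and $n_1$ with the following property. For every interval $J\subset(0,1]$ of positive length and every $n\geq n_1$, there is a set $\Lambda\subset J\cap\mathbb Q$ with $O(\log n)$ elements such that $K_\Lambda(n)\geq n^{c\log n}$ and $Z^+_\Lambda(n)\geq n^{c\log n}$.
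\end{theorem}

\begin{proof}
Let $m$ be the largest integer with $96m\,12^m+6\leq n$, so that $m=\Theta(\log n)$. Take a rational interior point $\lambda$ of $J$ and positive rationals $q_1,\dots,q_m$ that satisfy \eqref{eq:scales} and $\lambda+q_1\in J$. For $\Lambda=\{\lambda,\lambda+q_1,\dots,\lambda+q_m\}$ we have $|q_i|_\Lambda\leq2$. Proposition \ref{prop:net} with $\ell=1$ and Theorem \ref{thm:transfer} bound both quantities from below by $(2^{m(m+1)/2}-1)/13$.
\end{proof}

\section{Examples}\label{s6}

The first two examples compare irrational orders with their rational approximations. The third concerns the companion matrix of \cite{DHTT}.

\begin{example}
In \cite[Example 4.8]{DHTT}, the orders
\[
\Lambda=\Big\{\frac{128}{71\sqrt{13}},\frac{64}{71\sqrt{13}},\frac{90}{47\sqrt{33}},\frac{45}{47\sqrt{33}}\Big\}
\]
are approximated by $\Lambda'=\{\frac12,\frac14,\frac13,\frac16\}$. The rational ranks are $2$ and $1$. By Theorem \ref{thm:rank}, $K_\Lambda(n)$ and $Z^+_\Lambda(n)$ have the exact order $n^2$, whereas $K_{\Lambda'}(n)$ and $Z^+_{\Lambda'}(n)$ have the exact order $n$. This is consistent with \cite[Theorem 4.6]{DHTT}, because the approximation used there depends on the matrix.
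\end{example}

\begin{example}
The set $\Lambda=\{1/2,1/\sqrt2,1/\sqrt3\}$ has rational rank $3$. With these three orders, a system of dimension at most $n$ can have $n^{3-o(1)}$ distinct positive characteristic roots, far more than its matrix has entries. There are also stable systems whose gain exceeds the reciprocal of the stability radius by a factor $n^{3-o(1)}$. By Remark \ref{rem:model}, a commensurate model of their resolvent with uniform relative error at most $1/30$ needs at least $n^{3-o(1)}$ equations.
\end{example}

\begin{example}
Fix $d\geq2$. For an integer $k\geq2$, let $\Lambda=\{1,k^{-1},\dots,k^{-(d-1)}\}$ and $n=dk$. Expansion in base $k$ shows that $N_\Lambda(n)\geq k^d$. For a $\Lambda$-system of dimension at most $n$, the matrix $B$ of \cite[Theorem 3.1]{DHTT} has size at most $nk^{d-1}=dk^d$. Only those eigenvalues of $B$ that lie in a sector around the positive axis correspond to characteristic roots, and in the computations of \cite[Table 1]{DH} these are a small minority. Theorem \ref{thm:main} shows that, as $k\to\infty$, the matrix $B$ can have $k^{d-o(1)}$ distinct positive eigenvalues. For these orders, no matrix whose eigenvalues list all characteristic roots can therefore improve on the size of $B$ by a fixed power of $n$ in the worst case.
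\end{example}

\section{Conclusions}

For every fixed finite set of orders in $(0,1]$, the rational rank is the exact growth exponent of the largest possible fractional spectrum and of the best constant relating the gain to the stability radius. Theorem \ref{thm:upper} thus gives the boundedness theorem of \cite{DHTT} an explicit constant whose exponent cannot be lowered.

Two gaps remain. For rational rank at least three, we have not decided whether the factor $\eu^{-O(\sqrt{\log n})}$ can be removed. For unrestricted orders, the lower bound $n^{c\log n}$ is far from the exponential upper bounds that follow from Theorem \ref{thm:upper}. Finally, our matrices have entries of very different magnitudes. The lower bounds say nothing about classes in which $\|A\|/\delta_{\hat\alpha}(A)$ is bounded, or about the matrices with negative definite $A+A\tr$ considered in \cite[Proposition 4.7]{DHTT}.

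\end{document}
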